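\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Eo}{\mathbb E^{\circ}}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\acc}{\mathsf a}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{THE LEARNING CURVE OF AIR ADAPTIVE METROPOLIS\\
ON GAUSSIAN TARGETS:\\ A PHASE TRANSITION AT LINEAR LAGS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the high dimensional learning curve of the Adaptive Metropolis
algorithm and of its Adapted Increasingly Rarely (Air) versions, which refresh
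the proposal only after lags $n_k\asymp k^\beta$. The target is a
$d$-dimensional Gaussian, the chain starts at its mode, and the empirical
covariance is not regularised. Relative to the target covariance, the initial
guess has trace $O(d)$ and a limiting spectrum on the scale of powers of $d$. On
the time scale $d^2\log^2d$ we prove that the bulk spectrum of the adapted
covariance, the squared norm of the chain and the acceptance rate have
deterministic limits, given by an Abel transform and two scalar equations. The
limits undergo a phase transition at $\beta=1$. For $\beta\le1$ they are exactly
those of the algorithm that adapts at every step. For $\beta>1$, if the bulk of
the initial guess is off by a single power of $d$, the Air chain spreads over
the target strictly faster, by an explicit factor, and completes the bulk of the
covariance strictly later.
\end{abstract}

\tableofcontents

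\section{Introduction}\label{sec:intro}

Suppose that a distribution $\pi_d$ on $\mathbb R^d$ is to be sampled by the
Random Walk Metropolis algorithm. Optimal scaling theory \cite{RGG} suggests
Gaussian increments with covariance $\ell^2\Sigma/d$, where $\ell\approx2.38$
and $\Sigma$ is the covariance of $\pi_d$. Since $\Sigma$ is unknown, the
Adaptive Metropolis (AM) algorithm \cite{HST} replaces it, at every iteration,
by the empirical covariance of the chain. Chimisov, {\L}atuszy\'nski and Roberts
\cite{Air} proposed to refresh the proposal only at times separated by growing
lags $n_k$. To write down this Air version, put
\[
N_0=1,\qquad N_k=N_{k-1}+n_k,\qquad \bar n=\max\{N_k:N_k\le n\}.
\]

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1: Air Adaptive Metropolis.} Choose $X_1$, a positive definite
matrix $S_1$ and $\ell>0$. For $n=1,2,\dots$
\begin{enumerate}[nosep]
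\item set $M_n=\frac1n\sum_{i\le n}X_i$ and
$S_n=\frac1n\big(S_1+\sum_{i\le n}(X_i-M_n)(X_i-M_n)^{T}\big)$;
\item draw $\xi_n\sim N(0,\ell^2S_{\bar n}/d)$;
\item set $X_{n+1}=X_n+\xi_n$ with probability
$1\wedge\pi_d(X_n+\xi_n)/\pi_d(X_n)$, and $X_{n+1}=X_n$ otherwise.
\end{enumerate}}}
\medskip

\noindent The choice $n_k\equiv1$ gives AM without a covariance lower bound, as
studied in \cite{Vihola}.

The practical case for Air rests on an experiment. On a Gaussian target in
dimension $100$, with $n_k=\lfloor k^\beta\rfloor$, the authors of \cite{Air}
saw essentially no loss against AM, and were surprised to find that
$\beta\in[1,2]$ seemed to do at least as well. They left the optimal choice of
lags as an open question. The limit theorems for Air algorithms fix $d$ and let
$n\to\infty$, so they describe the period after the proposal has been learned.
The experiment concerns the learning itself.

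In this paper we solve the learning phase exactly as $d\to\infty$, for a
Gaussian target, a chain started at the mode, and an initial guess satisfying
Assumption \ref{as:start} below. Theorem \ref{th:main} gives the limit at times
$n=t\,d^2\log^2d$, for every $\beta\ge0$. The eigenvalues of $\Sigma^{-1}S_n$
first collapse and then recover one after another, at deterministic times given
by an Abel transform of the initial spectrum.

Theorem \ref{th:phase} compares the lag sequences. All exponents $\beta\le1$
give the same limit as AM. Suppose further that the bulk of the spectrum of
$\Sigma^{-1}S_1$ is of size $d^{-\alpha+o(1)}$. Then for $\beta>1$ the squared
norm of the chain follows the AM curve with time multiplied by
\[
\cos^{-2}\Big(\frac{\pi}{2(2+\alpha)}\cdot\frac{\beta-1}{\beta+1}\Big)>1,
\]
while the last bulk eigenvalues recover strictly later than for AM. In this
setting, therefore, linear lags are the sparsest power lags that learn the
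covariance as fast as AM, and longer lags trade covariance learning for
exploration.

Section \ref{sec:ex} gives two examples and Section \ref{sec:theory} states the
results. Section \ref{sec:comp} relates them to earlier work, and Section
\ref{sec:disc} discusses their scope. The proofs are in Section
\ref{sec:proofs}.

\section{Motivating Examples}\label{sec:ex}

\subsection{A perfect initial guess}

Let $\pi_d=N(0,I)$ and $S_1=I$, so that $\alpha=0$. The first iterates span few
directions, and their empirical covariance soon outweighs $S_1$. Most
eigenvalues of $S_n$ fall to $d^{-2+o(1)}$.

The following heuristic describes the recovery. In a direction where the
proposal is far too small, the chain is a free random walk. If a fraction $x$ of
the directions is of this kind, then $Q=(X_n-M_n)^T(nS_n)^{-1}(X_n-M_n)$ gains
about $\ell^2\acc x/n$ from each move, where $\acc$ is the acceptance rate. It
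loses about $Q^2$ from each covariance update. Hence
$Q\approx\ell\sqrt{\acc x/n}$, and this is also the growth of $\log\det(nS_n)$
per step. The log-determinant must gain order $d\log d$, which takes order
$d^2\log^2d$ steps.

At that stage a lag lasts about $d^{1+(\beta-1)/(\beta+1)}$ steps. A direction
with eigenvalue $\lambda$ equilibrates in about $d/\lambda$ steps. So for
$\beta>1$ the chain equilibrates, within a single lag, in directions where $S_n$
is still too small by a power of $d$. For $\beta\le1$ it does not. This is the
source of the phase transition.

\subsection{A random covariance matrix}

The target used in \cite{RR09} and in \cite[Section 2.2]{Air} is $N(0,WW^T)$,
where $W$ is a $d\times d$ matrix of independent standard normals. Take $S_1=I$.
By \cite{Szarek}, with probability arbitrarily close to one there is $\eps>0$,
not depending on $d$, such that the $j$-th smallest singular value of $W$ is at
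least $\eps j/\sqrt d$ for all $j$. Also $\|W\|\le3\sqrt d$ with probability
tending to one. On these events Assumption \ref{as:start} holds with
$\alpha\equiv1$.

For both examples, the table shows the limiting time that the squared norm needs
to reach its stationary value, relative to AM.
\begin{center}
\begin{tabular}{lccccc}\hline
&$\beta\le1$&$\beta=2$&$\beta=3$&$\beta=5$&$\beta\to\infty$\\\hline
perfect guess&1&0.93&0.85&0.75&0.50\\
random covariance&1&0.97&0.93&0.88&0.75\\\hline
\end{tabular}
\end{center}

\section{Theory of the Learning Phase}\label{sec:theory}

Let $\pi_d=N(\mu,\Sigma)$, and fix $\ell>0$. For $u\in(0,1)$ let $\lambda_n(u)$
be the $\lceil ud\rceil$-th largest eigenvalue of $\Sigma^{-1}S_n$. Put
\[
r_n=\tfrac1d(X_n-\mu)^T\Sigma^{-1}(X_n-\mu),\qquad m_n=\tfrac1d\tr(\Sigma^{-1}S_n),
\]
and let $\Gamma_n$ be the probability of accepting the $n$-th proposal, given
the past. Under $\pi_d$ the quantity $r_n$ would concentrate at $1$.

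\begin{assumption}[Lags]\label{as:lags}
The $n_k$ are positive integers with $c_-k^\beta\le n_k\le c_+k^\beta$, where
$\beta\ge0$ and $c_\pm>0$ do not depend on $d$.
\end{assumption}

\begin{assumption}[Initialisation]\label{as:start}
$X_1=\mu$, $\tr(\Sigma^{-1}S_1)=O(d)$, and $-\log\lambda_1(\cdot)/\log d$
converges in $L^1(0,1)$ to a bounded function $\alpha$.
\end{assumption}

The function $\alpha$ can be taken nonnegative and nondecreasing. Define
\[
\kappa=\frac{(\beta-1)_+}{\beta+1},\qquad D=2+\alpha,\qquad
\Theta(x)=\frac2\pi\int_0^x\frac{D(u)}{\sqrt{x-u}}\,du,\qquad
P(\tau)=\Theta^{-1}\big(\tau\wedge\Theta(1)\big).
\]
Here $\Theta$ is continuous and strictly increasing on $[0,1]$. Set
$y(\tau,u)=0$ for $u\le P(\tau)$, and
\[
y(\tau,u)=-D(u)+\int_0^\tau\frac{d\sigma}{2\sqrt{u-P(\sigma)}}
\quad\text{for }u>P(\tau).
\]
Let $R_\kappa(\tau)$ be the Lebesgue measure of
$\{u\in(0,1):y(\tau,u)\ge-\kappa\}$. Finally let
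$\acc(m)=2\Phi(-\ell\sqrt m/2)$, where $\Phi$ is the standard normal
distribution function, and consider the system
\begin{equation}\label{system}
\tau(t)=\ell\int_0^t\sqrt{\acc(m(s))/s}\;ds,\qquad
m(t)=\frac1t\int_0^tR_\kappa(\tau(s))\,ds .
\end{equation}

\begin{proposition}\label{pr:limit}
For $\tau>0$ the function $y(\tau,\cdot)$ is negative and strictly decreasing on
$(P(\tau),1)$. The map $(\kappa,\tau)\mapsto R_\kappa(\tau)$ is continuous on
$[0,1]\times[0,\infty)$ and nondecreasing in each variable, with $R_0=P$ and
$R_\kappa(0)=0$. The system \eqref{system} has exactly one solution.
\end{proposition}

Write $\rho(t)=R_\kappa(\tau(t))$, and define $t_u$ by $\tau(t_u)=\Theta(u)$.

\subsection{The learning curve}

\begin{theorem}\label{th:main}
Run Algorithm 1 on $\pi_d=N(\mu,\Sigma)$ under Assumptions \ref{as:lags} and
\ref{as:start}. Fix $t>0$, and let $\cN=d^2\log^2d$ and $n=\lfloor t\cN\rfloor$.
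Then, in probability as $d\to\infty$:
\begin{enumerate}[label=\roman*)]
\item $\log\lambda_n(\cdot)/\log d\to y(\tau(t),\cdot)$ in $L^1(0,1)$;
\item $\lambda_n(u)\to(1-t_u/t)_+$ for every $u\in(0,1)$;
\item $m_n\to m(t)$ and $\frac1n\sum_{i\le n}r_i\to m(t)$;
\item $\frac1n\sum_{i\le n}\big(|r_i-\rho(i/\cN)|+|\Gamma_i-\acc(m(i/\cN))|\big)\to0$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} If $S_1$ is a multiple of $\Sigma$, the law of
$\Sigma^{-1/2}(X_i-\mu)$ is rotation invariant. By iv), for most $i$ any fixed
number of its coordinates are then asymptotically independent
$N(0,\rho(i/\cN))$ variables. Thus $\sqrt\rho$ is the scale of a standardised
trace plot.

\subsection{The phase transition}

Two times summarise the learning phase. The \emph{exploration time} is
$t_{\rm exp}=\inf\{t:\rho(t)=1\}$. The \emph{covariance time}
$t_{\rm cov}=t_1$ is the time at which the limiting spectrum in ii) loses its
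atom at zero. A superscript indicates the value of $\beta$, and AM has $\beta=0$.

\begin{theorem}\label{th:phase}
In the setting of Theorem \ref{th:main}, all the limits are the same for every
$\beta\in[0,1]$. Suppose in addition that $\alpha$ is constant, and put
$\chi_\beta=\cos(\pi\kappa/(2D))$. There is a constant $t_*$, depending only on
$\ell$, with $4/(\pi\ell)^2<t_*<4/(\pi^2\ell^2\acc(1))$, such that:
\begin{enumerate}[label=\roman*)]
\item $\rho^\beta(t)=\rho^0(t/\chi_\beta^2)$ and $m^\beta(t)=m^0(t/\chi_\beta^2)$;
\item $t^\beta_{\rm exp}=t_*D^2\chi_\beta^2$. This time, and the limiting error
$1-m^\beta(t)$ of the ergodic average of $r_n$ at each $t>0$, are strictly
decreasing in $\beta\in[1,\infty)$;
\item $t^\beta_{\rm cov}=t_*D^2$ for $\beta\le1$, and $t^\beta_{\rm cov}$ is
strictly increasing in $\beta\in[1,\infty)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} For constant $\alpha$ and $\beta>1$, the limit $m(t)$
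exceeds the mean $t^{-1}\int_0^tP(\tau(s))ds$ of the limiting spectrum. The
excess trace is carried by $o(d)$ large eigenvalues. They lower the acceptance
rate, and this causes the delay in iii).

\section{Comparison with available Adaptive MCMC theory}\label{sec:comp}

Laws of large numbers and central limit theorems for AM were proved in
\cite{HST,AM06,SV}, and for Air algorithms in \cite{Air,LV}. Almost sure rates
for Air algorithms appear in \cite{HLRR}, and explicit mean squared error bounds
in \cite{HR}. These results cover many more targets than ours. They rest on
drift or contraction properties of the family of kernels, and they do not follow
the adapted covariance as it is learned. The value $\beta=1$ is also a threshold
in \cite{Air,HLRR}, because the number of adaptations there is compared with
$\sqrt n$. Here it arises because a lag is compared with the relaxation time $d$,
at a time $n$ close to $d^2$.

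The closest earlier result is due to Vihola \cite{Vihola}. For AM on a flat
target, with increments $N(0,\theta^2S_n)$, he showed through a scalar Riccati
recursion that $\log\E S_n$ grows like $2\theta\sqrt n$. Lemma \ref{lem:ric}
below is a pathwise, spectrally localised relative of that recursion. With
$\theta=\ell/\sqrt d$ the growth of the mean would suggest a learning time of
order $d\log^2d$. Theorem \ref{th:main} shows that the bulk of the spectrum is
slower by a factor of $d$.

Scaling limits for the transient phase of the non-adaptive algorithm were
obtained in \cite{CRR,JLM}. The coefficients $\Gamma$ and $G$ used below, and a
sign property of the kind in Lemma \ref{lem:sign}, come from \cite{JLM}. The
cost of estimating a preconditioner from MCMC output and then applying it is
bounded in \cite{HMN}. Constant lags proportional to $d$ were explored
numerically in \cite{CKLL}. The log-determinant bound \eqref{pot} is a standard
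device in stochastic regression \cite{LW}. We know of no published theorem that
compares the learning curves of different lag sequences.

\section{Discussion}\label{sec:disc}

In the setting of Theorem \ref{th:main}, linear lags reproduce the limit of AM
while refreshing the proposal $O(d\log d)$ times instead of order $d^2\log^2d$
times. For constant $\alpha$, Theorem \ref{th:phase} shows that no exponent is
best for every purpose.

The results have limits. They concern the bulk of the spectrum and the norm of
the chain, so they say nothing about the smallest eigenvalue or about mixing in
total variation. The experiments in \cite{Air,RR09} mix in a fixed proposal,
which Algorithm 1 omits. The small parameters in the proof are powers of
$1/\log d$, so the constants are not predictions for $d=100$. Non-Gaussian
targets and starting points far from the mode are not treated.

\section{Proofs for Section \ref{sec:theory}}\label{sec:proofs}

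Lemmas \ref{lem:step}, \ref{lem:damp} and \ref{lem:sign}, and Proposition
\ref{pr:limit}, are proved in the Appendix.

By affine equivariance we take $\mu=0$ and $\Sigma=I$. Write $L=\log d$,
$|x|_H^2=x^THx$, and $A+w$ for $A+wI$. Let $\F_n=\sigma(X_1,\dots,X_n)$,
$A_n=nS_n$ and $\bar A_n=A_{\bar n}$. Then
\begin{equation}\label{update}
A_{n+1}=A_n+\tfrac n{n+1}(X_{n+1}-M_n)(X_{n+1}-M_n)^T,
\end{equation}
so $A_n$ and $\bar A_n$ increase. The proposal covariance is
$C_n=\ell^2\bar A_n/(d\bar n)$. The letter $K$ denotes constants that do not
depend on $d$. Note that $\bar n\ge n/K$.

\begin{lemma}\label{lem:step}
Let $x'$ be the result of one Metropolis step from $x$ with increment
$\xi\sim N(0,C)$. Put $\Delta=-x\cdot\xi-|\xi|^2/2$, $g=e^\Delta1_{\{\Delta<0\}}$,
$\Gamma=\E(1\wedge e^\Delta)$, $G=\E g$, $a=|x|_C^2$ and $b=\tr C$. For
$H\ge0$ and $v\in\mathbb R^d$,
\begin{align}
\E x'-x&=-C\,\E[g(x+\xi)],\label{lin}\\
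\E|x'-v|_H^2-|x-v|_H^2&=\Gamma\tr(HC)-\E[g(2x-2v+\xi)^THC(x+\xi)],\label{quad}\\
\E\big(|x'-v|_H^2-|x-v|_H^2\big)^2&\le8|H(x-v)|_C^2+6(\tr HC)^2.\label{var}
\end{align}
If $b\le b_0$ and $V=|x'|^2-|x|^2$, then with $K=K(b_0)$,
\begin{equation}\label{energy}
1/G\le K(1+\sqrt a),\qquad \E(V_++V_+^2)\le K,\qquad \E V_-\ge\sqrt a/2-b.
\end{equation}
\end{lemma}

Let $a_n,b_n,\Gamma_n,G_n$ be these quantities at $(X_n,C_n)$. We work up to the
stopping time
\[
\zeta=\min\Big\{n:\sum_{i\le n}r_i>2n\Big\},
\]
and remove it in Section \ref{sec:end}. For $n<\zeta$ we have $\tr A_n\le Knd$,
$b_n\le K$ and $|M_n|^2\le2d$. We write $\Eo Y_n=\E[Y_n;\,n<\zeta]$.

\subsection{A priori bounds}

Let $j\le n'\le n$, and let $\bar X$ be the mean of $X_{n'-j+1},\dots,X_{n'}$.
Then $A_{n'}\ge j(\bar X-M_{n'})(\bar X-M_{n'})^T$. Hence, for
$0\le H\le A_{n'}^{-1}$,
\begin{equation}\label{window}
|X_n-M_{n'}|_H^2\le\frac2j+\frac2j\sum_{n'-j<s\le n'}|X_n-X_s|_H^2 .
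\end{equation}

Next let $w>0$, $\mathsf k(A,w)=\frac1d\tr A(A+w)^{-1}$ and
$\Psi_n=|X_n|^2_{(\bar A_n+w)^{-1}}$. Apply \eqref{quad} with $v=0$ and
$H=(\bar A_n+w)^{-1}$. The matrix $B=H\bar A_n=I-wH$ commutes with $C_n$, so
$\E[g(2x+\xi)^TB(x+\xi)]\ge2G|x|_B^2-3\sqrt a$. Since $\bar A_n$ increases, we get
\begin{equation}\label{resolvent}
\frac{\bar n}{\ell^2}\,\E[\Psi_{n+1}-\Psi_n\mid\F_n]\le
\Gamma_n\mathsf k(\bar A_n,w)-2G_nr_n+\frac{2w\Psi_n+3\sqrt{a_n}}d .
\end{equation}

\begin{lemma}\label{lem:apriori}
With constants that do not depend on $N$ or $t$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\sum_{n\le N}\Eo(r_n+\sqrt{a_n}+1/G_n)\le KN$;
\item $\E\big[|X_{n+1}-X_s|^2_{\bar A_n^{-1}};\,n<\zeta\big]\le
K\,\Eo(1+r_s)\sum_{i=s}^n1/i$ for $s\le n$;
\item $\E\log\det(A_1^{-1}A_{N\wedge\zeta})\le K\sqrt N$;
\item $\sum_{n\le t\cN}n^{-1}\Eo[r_n(1+\sqrt{a_n})]$ and $\P(\zeta\le t\cN)$ are
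both at most $K\sqrt t+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound on $r_n$ follows from the definition of $\zeta$. By
\eqref{energy}, the nonnegative process $|X_n|^2$ has drift at most
$K-\sqrt{a_n}/2$. This bounds the sum of $\sqrt{a_n}$, and hence that of $1/G_n$.

(b) Use \eqref{quad} at step $i$ with $H=\bar A_i^{-1}$ and $v=X_s$. Here
$HC_i=\ell^2I/(d\bar\imath)$, and $(2x-2v+\xi)\cdot(x+\xi)\ge-|2v+\xi|^2/8$. So
the drift is at most $K(1+r_s)/i$. Updating $\bar A_i$ only decreases the norm.

(c) Put $q_n=|X_{n+1}-M_n|^2_{A_n^{-1}}$. By \eqref{update},
$\log\det(A_n^{-1}A_{n+1})\le q_n$. For $j\le(n+1)/2$, (b) and \eqref{window} give
\begin{equation}\label{qtail}
\Eo(q_n-2/j)_+\le\frac Kn\sum_{n-j<s\le n}\Eo(1+r_s).
\end{equation}
Take $j=\lceil\sqrt n/2\rceil$, sum over $n$, and use (a).

(d) Let $N=t\cN$, and take $w=\sqrt d$ in \eqref{resolvent}. At most a fraction
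$Kd^{-1/8}$ of the eigenvalues of $A_1$ exceed $d^{1/8}$. Counting the
eigenvalues of $A_n$ above $d^{1/4}$ therefore gives
\[
\mathsf k(\bar A_n,w)\le Kd^{-1/8}+\frac8{dL}\log\det(A_1^{-1}A_n).
\]
Also $\Psi_1=0$, and $\Eo\Psi_n\le K(1+\log n)$ by (b). Divide
\eqref{resolvent} by $\bar n$ and sum. By (a) and (c),
\[
\sum_{n\le N}n^{-1}\Eo[G_nr_n]\le K\sqrt t+o(1).
\]
By \eqref{energy},
$d\,\E[r_{n+1}^2-r_n^2\mid\F_n]\le-\frac12r_n\sqrt{a_n}+Kr_n+K/d$ for $n<\zeta$.
Sum this with the nonincreasing weights $1_{\{n<\zeta\}}/n$, recalling that
$r_1=0$. With $\Lambda=\sum_{n\le N}n^{-1}\Eo r_n$ we obtain
\[
\sum_{n\le N}n^{-1}\Eo[r_n(1+\sqrt{a_n})]\le K\Lambda+o(1).
\]
Since $r_n=(G_nr_n)^{1/2}(r_n/G_n)^{1/2}$, the Cauchy--Schwarz inequality gives
$\Lambda\le K\sqrt t+o(1)$, and the first claim follows. On $\{\zeta\le N\}$ we
have $\sum_{n\le\zeta}r_n/n>2$. Since $\E[r_{n+1}\mid\F_n]\le r_n+K/d$, Markov's
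inequality gives the second claim.
\end{proof}

\subsection{Typical times and windows}

Fix $0<\delta<T$. From now on constants may depend on $\delta$ and $T$. A
\emph{typical time} $n$ is uniform on the integers of $[\delta\cN,T\cN]$ and
independent of the chain. For a typical time, $\Eo$ includes the average over
$n$. We write $Y=O_*(v_d)$ if $Y1_{\{n<\zeta\}}/v_d$ is tight, and $Y=o_*(v_d)$
if it tends to zero in probability, in both cases for every $\delta$ and $T$.

We use three partitions of time into \emph{windows}.
\begin{itemize}[nosep]
\item The \emph{blocks} are the intervals $[N_{k-1},N_k)$. Put
$J=(dL)^{1+\kappa}$. At typical times blocks have length $O(J)$, and of exact
order $J$ if $\beta\ge1$.
\item The \emph{short windows} form a grid of mesh $J_0=\lceil d\sqrt L\rceil$
with an independent uniform offset. The left end of the short window containing
a typical time is itself a typical time, up to $o(1)$ in total variation.
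\item The \emph{epochs} are defined in Section \ref{sec:ric}.
\end{itemize}
Let $W$ be the window containing $n$, let $s$ be its left end, and let $\av Y$
be the average of $Y_k$ over $k\in W$. We discard the event that $W$ meets
$\zeta$ or an end of $[\delta\cN,T\cN]$. It has probability $o(1)$.

Three elementary facts are used repeatedly. If $\Eo|Y_n|=O(1)$, then $Y_n$ and
$\av{|Y|}$ are $O_*(1)$. If $\av{|Y|}=o_*(1)$, then $Y_n=o_*(1)$. The converse
of the last statement holds when $\av{Y^2}=O_*(1)$. Moreover, when a conditional
expectation over a window is bounded in terms of $O_*(1)$ quantities, we first
stop at $\zeta$ or when one of them exceeds a large constant. We let that
constant grow at the end, and indicate this by the words ``after stopping''.

By Lemma \ref{lem:apriori}, $r_n$, $a_n$ and $1/G_n$ are $O_*(1)$, and
$\Eo[(1+r_n)(1+\sqrt{a_n})]=O(1)$. By \eqref{update}, the trace of $A$ increases
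by $O_*(dj)$ over $j$ steps around a typical time. Taking $j=\lceil dL/v\rceil$
in \eqref{qtail} gives $\Eo(dLq_n-2v)_+\le K/v+o(1)$. Therefore
\begin{equation}\label{UI}
dL\,q_n1_{\{n<\zeta\}}\ \text{is uniformly integrable as }d\to\infty.
\end{equation}
In particular, on all our windows,
\begin{equation}\label{slow}
\tr\big(A_n^{-1}(A_n-A_s)\big)\le\log\det(A_s^{-1}A_n)=O_*\big(|W|/(dL)\big)=o_*(d).
\end{equation}
The first inequality is concavity of $\log\det$. Applied to single steps of
$A_n+w$, it shows that for $w\ge d^2$, $N\le T\cN$ and $N<\zeta$,
\begin{equation}\label{pot}
\sum_{n\le N}|X_n-M_n|^2_{(A_n+w)^{-1}}\le\log\det(I+A_N/w)\le Kd\log L .
\end{equation}
We also have
\begin{equation}\label{frozen}
\Eo|X_n-M_{\bar n}|^2_{\bar A_n^{-1}}=O(J/\cN),\qquad\text{and if $\beta>1$,}\quad
|X_{\bar n}-M_{\bar n}|^2_{\bar A_n^{-1}}=o_*(J/\cN).
\end{equation}
The first bound is \eqref{window} with $n'=\bar n$ and $j=\lceil J\rceil$,
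together with Lemma \ref{lem:apriori}(a,b). For the second, note that
$\Eo r_i\le\Eo r_{i'}+K(i-i')/d$ for $i'\le i$. Averaging $i'$ over the
preceding $J$ steps shows that $\max_{\bar n-J<i\le\bar n}\Eo r_i$ is $O(J/d)$
on average over the blocks. So for $j\le J$, \eqref{window} bounds the mean by
$2/j+KjJ/(d\cN)$. With $j=\lceil\sqrt{d\cN/J}\rceil$ this is $o(J/\cN)$, because
$\cN/(dJ)\to0$.

Finally, we attach a \emph{reference matrix} $C$ to a window. On a block take
$C=C_s$, so that $C_k=C$ throughout. On a short window take $C=C_s+(dL)^{-1}I$.
Then
\begin{equation}\label{ref}
\max_{k\in W}\|C_k-C\|=O_*\big(1/(dL)\big),\qquad C_k\le O_*(1)\,C\ \text{ on }W,
\qquad\tr C\le K.
\end{equation}
Indeed, for $\beta>1$ a short window contains an adaptation time with
probability $o(1)$, and we discard that event. For $\beta\le1$ we have
$k-\bar s\le KdL$ and $\tr(A_k-A_{\bar s})=O_*(d^2L)$.

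\subsection{Loss of memory}

\begin{lemma}\label{lem:damp}
Let $C=\operatorname{diag}(c_i)$ with $0<c_i\le1/2$, let $\gamma_k\in[0,2]$ be
adapted, and let $\eta_k$ be square integrable martingale differences. Suppose
that $Z_s=0$ and $Z_{k+1}=(I-\gamma_kC)Z_k+\eta_{k+1}$. For a vector $h$, the
matrix $H_{ij}=h_ih_j/(c_i+c_j)$ is positive semidefinite, and
\[
\E\sum_{k=s}^{s'}\gamma_k(h\cdot Z_k)^2\le
\E\sum_{k=s}^{s'}\big(|\eta_{k+1}|_H^2+|h|^2|\eta_{k+1}|^2\big).
\]
\end{lemma}

\begin{lemma}\label{lem:mem}
Let $W$ be a short window, or a block if $\beta>1$. There are matrices $U_n$,
which are functions of $C$, with $0\le U_n\le e^{-\varsigma_nC}$ and
$|W|/\varsigma_n=O_*(1)$, such that
\[
|X_n-U_nX_s|_B^2=o_*(d)
\]
for every $\F_s$-measurable $B$ with $0\le B\le I$ and $\tr B=o_*(d)$.
\end{lemma}

\begin{proof}
Let $\Pi_0$ project on the eigenvalues of $C$ that are at most $L/d$. Put
$U_n=\Pi_0\prod_{k=s}^{n-1}(I-G_kC)$ and $\varsigma_n=\sum_{k=s}^{n-1}G_k$. Then
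$\varsigma_n\ge(n-s)^2/(|W|\av{1/G})$, as required. Also
$|(I-\Pi_0)X_n|^2\le(d/L)|X_n|_C^2=o_*(d)$. By \eqref{lin},
\[
\Pi_0X_{k+1}=(I-G_kC)\Pi_0X_k+f_k+\eta_{k+1},\qquad
f_k=-G_k\Pi_0(C_k-C)X_k-\Pi_0C_k\E[g\xi_k\mid\F_k],
\]
where $\eta_{k+1}$ is a martingale difference with conditional covariance at
most $\Pi_0C_k\Pi_0$.

On a short window, \eqref{ref} gives $\sum|f_k|=O_*(\sqrt{d/L}+L^{3/2})$. On a
block, $\sum|f_k|\le KJ(L/d)^{3/2}$. Both bounds are $o_*(\sqrt d)$, since
$\kappa<1$. Let $Z$ be the part of the solution driven by $\eta$. We have
$\tr(HC)=|h|^2/2$ in Lemma \ref{lem:damp}. So after stopping, that lemma gives
$\E[\av{G(h\cdot Z)^2}\mid\F_s]\le K|h|^2$. Summing over a decomposition
$B=\sum hh^T$ gives $\av{G|Z|_B^2}=o_*(d)$. As $1/G_n=O_*(1)$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:small}
Uniformly over $\delta\cN\le n\le T\cN$ with $n<\zeta$, both $|M_n|^2/d$ and
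$\|C_n\|$ tend to zero in probability. If $\beta\le1$, then on short windows
$|X_n|_B^2=o_*(d)$ for $B$ as in Lemma \ref{lem:mem}.
\end{lemma}

\begin{proof}
\emph{The mean.} Use blocks if $\beta>1$ and short windows otherwise. We claim
that
\begin{equation}\label{forget}
|U_n(X_s-M_s)|^2=o_*(d).
\end{equation}
On blocks this follows from $U_n^2\le(\varsigma_nC)^{-1}$ and \eqref{frozen}. On
short windows $\|A_s-\bar A_s\|=O_*(d^2L)$, so $A_s/(d\cN)\le O_*(1)C$. Hence
\[
U_n^2\le(I+\varsigma_nC)^{-1}\le O_*(1)\,w(A_s+w)^{-1},\qquad w=d\cN/J_0 .
\]
By \eqref{pot}, the left side of \eqref{forget} is then $O_*(d\log L/\sqrt L)$.

Apply Lemma \ref{lem:mem} with $B$ the projection on $M_s$. With \eqref{forget}
it gives
\[
M_s\cdot X_n=M_s\cdot U_nM_s+o_*(d)\le|M_s|^2+o_*(d).
\]
Since $|M_{n-1}-M_s|=o_*(\sqrt d)$, the positive part of
$M_{n-1}\cdot(X_n-M_{n-1})/d$ is $o_*(1)$. It is at most $K\sqrt{1+r_n}$, so it
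also tends to zero in mean. Now sum the identity
\[
|M_n|^2-|M_{n-1}|^2=\tfrac2nM_{n-1}\cdot(X_n-M_{n-1})+\tfrac1{n^2}|X_n-M_{n-1}|^2
\]
from $N=\lceil\delta'\cN\rceil$, where $\delta'<\delta$. By Lemma
\ref{lem:apriori}(d),
$\Eo|M_N|^2/d\le\sum_{n\le N}\Eo r_n/n\le K\sqrt{\delta'}+o(1)$. Letting
$\delta'\to0$ proves the claim about $M_n$. The last assertion of the lemma now
follows from \eqref{forget} and Lemma \ref{lem:mem}.

\emph{No block is heavy.} All sums below run over times of order $\cN$ before
$\zeta$. Within a block starting at $s$, put $\Omega_n=|X_n-M_s|^2_{A_s^{-1}}$.
By \eqref{quad} its drift is at most $(\ell^2/s)(K-G_nr_n)$. By \eqref{var} its
increments have conditional variance at most $K(\Omega_n/(d\cN)+\cN^{-2})$. By
\eqref{frozen} and Doob's inequality, the martingale formed from these
increments over all blocks is uniformly $o_{\P}(1)$.

With probability tending to one, $|\xi_i|^2_{\bar A_i^{-1}}\le K/i$ for all
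$i\le2T\cN$, by the $\chi^2$ tail bound. On this event \eqref{window} gives
$\Omega_s\le2/j+Kj^2/\cN$, which is $O(\cN^{-1/3})$ for
$j=\lceil\cN^{1/3}\rceil$. So the largest block sum of $G_nr_n$ is
$o_\P(\cN)$. Since $\sum r_n/G_n=O_\P(\cN)$, the Cauchy--Schwarz inequality
gives the same for $r_n$. Hence, with $\Upsilon_k=A_{N_k}-A_{N_{k-1}}$, we have
$\max_k\tr\Upsilon_k=o_\P(d\cN)$.

\emph{The operator norm.} By \eqref{update},
\[
\tr A_{N_k}^2-\tr A_{N_{k-1}}^2\le
Kd\cN\sum_{N_{k-1}<n\le N_k}\big(a_n+|M_{n-1}|^2\big)+(\tr\Upsilon_k)^2.
\]
Since $a_n\le b_ndr_n$, we have $a_n\le K\sqrt d\,(1+r_n)\sqrt{a_n}$, and so
$\sum a_n=O_\P(\sqrt d\,\cN)$. Summing from time $\delta'\cN$ gives
$\tr\bar A_n^2\le(K\delta'^2+o_\P(1))\,d^2\cN^2$, with $K$ independent of
$\delta'$. Let $\delta'\to0$.
\end{proof}

\subsection{Local equilibrium}

\begin{lemma}\label{lem:sign}
Let $a,b\ge0$, and define $\Gamma$ and $G$ as in Lemma \ref{lem:step}, but with
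$\Delta\sim N(-b/2,a)$. Then $\Xi(a,b)=2G|a-b|-b|\Gamma-2G|$ is continuous,
nonnegative, and zero only when $a=b$. If $a=b>0$, then
$\Gamma=2G=2\Phi(-\sqrt b/2)$.
\end{lemma}

\begin{lemma}\label{lem:eq}
\begin{enumerate}[label=(\alph*),nosep]
\item $\Gamma_n=\acc(m_n)+o_*(1)$ and $m_n(\Gamma_n-2G_n)=o_*(1)$.
\item If $\beta\le1$, use short windows and put $w_+=d^2L^{1.9}$. If $\beta>1$,
use blocks and put $w_+=d^{2-\kappa+\eps}$, where $0<\eps<\kappa$. Let
$B=\varphi(\bar A_s)$, where $0\le\varphi\le1$ and $\varphi=0$ on $[0,w_+]$.
Then $|X_n|_B^2\ge\frac12\tr B-o_*(d)$. If $\Gamma_n-2G_n=o_*(1)$, then
$|X_n|_B^2=\tr B+o_*(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in an eigenbasis of $C$, with eigenvalues $c=(c_i)$. By Lemma
\ref{lem:small}, $\|C\|=o_*(1)$. Put $x=X_k$, $\tilde a_k=|x|_C^2$ and
$\mathcal E=C_k-C$. By \eqref{quad}, the drift of $X_{k,i}^2$ is
$c_i(\Gamma_k-2G_kx_i^2)+f_{k,i}$, where
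\[
f_{k,i}=\Gamma_k\mathcal E_{ii}-\E\big[g(2x_i+\xi_i)(\mathcal E(x+\xi))_i\big]
-c_i\E\big[g(3x_i\xi_i+\xi_i^2)\big].
\]
Let $h$ be $\F_s$-measurable, with $0\le h_i\le\nu c_i$ and $\sum h_i\le K$. Then
\begin{equation}\label{ferr}
\sum_i\frac{h_i}{c_i}|f_{k,i}|\le K\nu d\|\mathcal E\|(1+r_k)
+K\|C_k\|^{1/2}\Big(1+\sum_ih_ix_i^2\Big)^{1/2}.
\end{equation}
The martingale difference $\eta_{k+1}$ of $(X_{k+1,i}^2)_i$ is obtained by
multiplying $(2x_i\xi_i+\xi_i^2)_i$ by the acceptance indicator and centring.
After stopping, $C_k\le KC$. With $H$ as in Lemma \ref{lem:damp}, we then have
\[
\E|(x_i\xi_i)_i|_H^2\le K\sum_ih_i^2x_i^2,\qquad
\E|(\xi_i^2)_i|_H^2\le K\sum_{i,j}H_{ij}c_ic_j\le K\|C\|.
\]
Consequently
\begin{equation}\label{noise}
\E\big[|\eta_{k+1}|_H^2+|h|^2|\eta_{k+1}|^2\mid\F_k\big]\le
K\max_ih_i\Big(1+\tilde a_k+\sum_ih_ix_i^2\Big)+K\|C\|.
\end{equation}

For $\vartheta\in\{\frac12,1\}$ the vector $Z_k=(X_{k,i}^2-\vartheta)_i$ satisfies
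\[
Z_{k+1}=(I-2G_kC)Z_k+(\Gamma_k-2\vartheta G_k)c+f_k+\eta_{k+1}.
\]
Write $Z=Z^1+Z^2+Z^3$. Here $Z^1$ is driven by $(\Gamma_k-2\vartheta G_k)c$,
$Z^2$ by the initial value and $f$, and $Z^3$ by $\eta$. Take positive or
negative parts in the first recursion and absolute values in the second, and
sum over $W$. This gives
\[
\av{2G(Z^1_i)_\pm}\le\av{(\Gamma-2\vartheta G)_\pm},\qquad
c_i\av{2G|Z^2_i|}\le|Z_{s,i}|/|W|+\av{|f_i|}.
\]
Lemma \ref{lem:damp} controls $Z^3$. Hence
\begin{equation}\label{relax}
\av{2G(h\cdot Z)_\pm}\le\Big(\sum_ih_i\Big)\av{(\Gamma-2\vartheta G)_\pm}+o_*(1),
\end{equation}
provided that three quantities are $o_*(1)$: the window averages of the right
sides of \eqref{ferr} and \eqref{noise}, and the initial term
$|W|^{-1}\sum_ih_i(1+X_{s,i}^2)/c_i$.

(a) Use short windows, with $h=c$ and $\nu=1$. The initial term is
$d(1+r_s)/J_0=o_*(1)$. The other two conditions hold once we know that
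$\av{\tilde a}=O_*(1)$.

To see this, let $\Omega_k=\sum_{i,j}H_{ij}x_i^2x_j^2$. We have
$0\le\sum_jH_{ij}x_j^2\le\tilde a_k$ and
$2\sum_{i,j}H_{ij}c_ix_i^2x_j^2=\tilde a_k^2$. So after stopping, the drift of
$\Omega_k$ is at most
\[
-2G_k\tilde a_k^2+2\tilde a_k\Big(\tr C+\sum_i|f_{k,i}|\Big)+K(1+\tilde a_k).
\]
By \eqref{energy}, $\max_Wr_k=O_*(\sqrt L)$. After stopping, \eqref{ferr}
therefore gives $\sum_i|f_{k,i}|\le1+o(1)\sqrt{\tilde a_k}$, while
$1/G_k\le K(1+\sqrt{\tilde a_k})$. The drift is thus at most $K-\tilde a_k$.
Since $\Omega_s\le\tilde a_sdr_s=O_*(d)$, we get $\av{\tilde a}=O_*(1)$.

Add the two inequalities \eqref{relax} for $\vartheta=1$. The result is
$\av Y\le o_*(1)$, where
\[
Y_k=2G_k|\tilde a_k-\tr C|-\tr C\,|\Gamma_k-2G_k|\ge-K.
\]
Now $\tilde a_n=a_n+o_*(1)$ and $\tr C=b_n+o_*(1)$, and $|\xi_n|^2$ has
conditional variance at most $2b_n\|C_n\|=o_*(1)$. So $\Delta$ is asymptotically
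$N(-b_n/2,a_n)$. The law $N(-b/2,a)$ has no atom at zero unless $a=b=0$, and near
that point both $Y_n$ and $\Xi$ are small. Hence $Y_n=\Xi(a_n,b_n)+o_*(1)$.

It follows that $\av{Y_-}=o_*(1)$, then that $\av{Y_+}=o_*(1)$, and so
$\Xi(a_n,b_n)=o_*(1)$. By Lemma \ref{lem:sign} and tightness, $a_n-b_n=o_*(1)$.
Since $b_n=\ell^2m_n+o_*(1)$, the last statement of that lemma gives (a).

(b) Let $h_i$ be the eigenvalues of $B/d$. We can take $\nu=K\cN/w_+$. The
average of the right side of \eqref{noise} is $o_*(1)$, because
$\tilde a_k\le\|C\|dr_k$.

If $\beta\le1$, then $\nu=KL^{0.1}$. So $\nu d\|\mathcal E\|=O_*(L^{-0.9})$, and
the initial term is $O_*(L^{-0.4})$. If $\beta>1$, then $\mathcal E=0$, and the
initial term is at most
\[
\frac{K\nu d}J+\frac{K|X_s-M_s|^2_{C^{-1}}}{dJ}.
\]
Here $\nu d/J\le KLd^{-\eps}$, and the second term is $o_*(1)$ by
\eqref{frozen}.

So \eqref{relax} holds in both cases. Since $\Gamma_k\ge G_k$, the choice
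$\vartheta=\frac12$ gives the lower bound. The choice $\vartheta=1$ gives the
last claim.
\end{proof}

\subsection{The Riccati equation}\label{sec:ric}

If $\beta>1$, the \emph{epochs} are the blocks. If $\beta\le1$, they are unions
of consecutive blocks, with length between $\omega dL$ and $2\omega dL$. In both
cases an epoch starts at an adaptation time $s$. Put
\[
e_n=(d^3L)^{-1/2}\big(|X_n|^2_{\bar A_n-A_s}+\tr(\bar A_n-A_s)\big)^{1/2}.
\]
This vanishes if $\beta>1$. Let $\beta\le1$ and fix a large $\omega$. With
probability $1-o(1)$ the short window containing $n$ lies inside the epoch. Let
$s'$ be its left end. Then $\bar A_n-A_s\le(A_n-A_{s'})+(A_{s'}-A_s)$. The first
matrix has trace $O_*(d^2\sqrt L)$. The second is $\F_{s'}$-measurable with
trace $O_*(d^2L)$, and Lemma \ref{lem:small} applies to it after division by its
trace. Hence $e_n=o_*(1)$. Also $\av{e^2}=O_*(1)$, so $\av e=o_*(1)$.

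By a diagonal argument we can let $\omega=\omega_d\to\infty$, with
$\omega_d\le L$, so slowly that this remains true. For every $\beta$, the epochs
then satisfy
\begin{equation}\label{epoch}
|W|/(dL)\to\infty,\qquad\av e=o_*(1).
\end{equation}

Let $\Pi$ project on the eigenvalues of $A_s$ that are at most $w$, and let
$z>0$ be $\F_s$-measurable. Define the compressed resolvent
$H_n=\Pi(\Pi A_n\Pi+z)^{-1}\Pi$. We have
$|v|^2_{H_n}=\sup_{\phi=\Pi\phi}(2\phi\cdot v-|\phi|^2_{A_n+z})$, and so
\begin{equation}\label{compress}
H_n\le(A_n+z)^{-1},\qquad H_nA_nH_n\le H_n.
\end{equation}

\begin{lemma}\label{lem:ric}
Let either $w=d^2\sqrt L$ with $z$ arbitrary, or $(z,w)=(d^2,d^2L^{1.9})$. Put
$\mathsf k_s=\frac1d\tr(H_sA_s)$ and $\theta=\ell^2\acc(m_s)\mathsf k_s\cN/s$.
Then, on epochs,
\[
dL\,|X_{n+1}-M_n|^2_{H_n}=\sqrt\theta+o_*(1).
\]
Moreover, the fraction of eigenvalues of $A_s$ in $[d^2,d^2L^{1.9}]$ is $o_*(1)$.
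\end{lemma}

\begin{proof}
Put $u_n=dL|X_n-M_n|^2_{H_n}$ and $\tilde u_n=dL|X_{n+1}-M_n|^2_{H_n}$. By
\eqref{UI}, $\Eo u_n=O(1)$. For the second choice of $(z,w)$, \eqref{pot} gives
$\Eo u_n=O(\log L/L)$.

\emph{The Metropolis step.} By \eqref{quad}, with $v=2(X_n-M_n)+\xi_n$ and
$v'=X_n+\xi_n$,
\[
dL\,\E[\tilde u_n-u_n\mid\F_n]=\frac{\ell^2\cN}{d\bar n}
\Big(\Gamma_n\tr(H_n\bar A_n)-\E[g\,v^TH_n\bar A_nv'\mid\F_n]\Big)=:\theta+\eps_n .
\]
Both $\tr H_n(\bar A_n-A_s)$ and $\tr(H_s-H_n)A_s$ lie between $0$ and
\[
\tr(H_s-H_n)(A_s+z)=\tr H_n(A_n-A_s),
\]
which is $o_*(d)$ by \eqref{slow}. With Lemma \ref{lem:eq}(a), the trace term
therefore contributes $\theta$ plus a bounded $o_*(1)$ error.

For the other term write $H_n\bar A_n=H_nA_s\Pi+H_n(\bar A_n-A_s)$. By
\eqref{compress},
\[
|v^TH_n\bar A_nv'|\le|v|_{H_n}\big(\sqrt w\,|v'|+|v'|_{\bar A_n-A_s}\big).
\]
So this term contributes to $\eps_n$ at most
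\[
K\Big(u_n+\frac1{dL}\Big)^{1/2}
\bigg[\Big(\frac{w(1+r_n)}{d^2L}\Big)^{1/2}+e_n\bigg].
\]
For both choices of $(z,w)$, the part that involves $w$ tends to zero in mean,
by the Cauchy--Schwarz inequality. With \eqref{epoch} we get
$\av{|\eps|1_{\{u\le K\}}}=o_*(1)$ for each $K$. Finally, by \eqref{var} and
\eqref{compress},
\begin{equation}\label{uvar}
\E[(\tilde u_n-u_n)^2\mid\F_n]\le K(1+u_n)/(d^2L).
\end{equation}

\emph{The covariance update.} By \eqref{update} and the Sherman--Morrison formula,
\[
u_{n+1}=\frac{\varpi^2\tilde u_n}{1+\varpi\tilde u_n/(dL)},\qquad\varpi=\frac n{n+1}.
\]
Let $\psi$ be smooth and even, with $\psi'>0$ on $(0,R)$ and $\psi'=0$ on
$[R,\infty)$. Put $\phi(u)=\psi(u-\sqrt\theta)$. Since $\theta\le K$, we have,
uniformly,
\[
\phi(u_{n+1})=\phi(\tilde u_n)-\phi'(\tilde u_n)\tilde u_n^2/(dL)+O(1/\cN).
\]
Together with \eqref{uvar}, this gives
\[
dL\,\E[\phi(u_{n+1})-\phi(u_n)\mid\F_n]
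=\phi'(u_n)(\theta-u_n^2+\eps_n)+O\big((1+u_n)/d\big).
\]
Average over the epoch. The telescoping term is $O(dL/|W|)=o(1)$. By
\eqref{uvar}, the martingale term is $O_*(\sqrt{L/|W|})$. Hence
$\av{\phi'(u)(u^2-\theta)}=o_*(1)$.

The integrand is at least $|\psi'(u-\sqrt\theta)|(u-\sqrt\theta)^2$. Since
$u_n=O_*(1)$ and $R$ is arbitrary, $u_n=\sqrt\theta+o_*(1)$. By \eqref{uvar} the
same holds for $\tilde u_n$.

For the second choice of $(z,w)$ we have $u_n=o_*(1)$, and so
$\mathsf k_s=o_*(1)$. Each eigenvalue in $[z,w]$ contributes at least $1/(2d)$
to $\mathsf k_s$, which proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:end}

Let $p_n$ be the fraction of eigenvalues of $A_n$ above $d^2\sqrt L$. By Lemma
\ref{lem:ric} and \eqref{slow}, this fraction changes only by $o_*(1)$ if the
threshold is moved within $[2d^2,d^2L^{1.9}]$, or the time is moved within the
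epoch. Define
\[
y_n(u)=\frac1L\log\frac{n\lambda_n(u)}{d^2},\qquad
\tau_N=\frac{\ell}{dL}\sum_{n<N}\sqrt{\acc(m_n)/n}.
\]
Then $y_1\to-D$ in $L^1$, and $y_n$ increases with $n$. For $n\le T\cN$ with
$n<\zeta$, the trace bound gives
\begin{equation}\label{ceiling}
y_n(u)\le L^{-1}\log(KL^2/u).
\end{equation}

\medskip\noindent{\bf Step 1: an equation for the top eigenvalues.}
We show that for $x\in(0,1)$, uniformly in $N\le T\cN$ with $N<\zeta$,
\begin{equation}\label{top}
\int_0^x(y_N+D)\,du=\sum_{n<N}\sqrt{(x-p_n)_+}\,(\tau_{n+1}-\tau_n)+o_\P(1).
\end{equation}
Let $F_n(z)=\frac1d\log\det(A_n+z)$ and
\[
\Lambda_n(x)=\min_{z>0}\{F_n(z)-(1-x)\log z\}.
\]
The minimiser $z_n(x)$ solves $\mathsf k(A_n,z)=x$. Since
$\lambda\vee z\le\lambda+z\le2(\lambda\vee z)$, we have
$\Lambda_n(x)=\int_0^x\log(n\lambda_n(u))du+O(1)$. So the left side of
\eqref{top} is $(\Lambda_N(x)-\Lambda_1(x))/L+o(1)$.

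The increments of $\Lambda_n(x)$ lie between $0$ and $q_n/d$. By Lemma
\ref{lem:apriori}(c), times before $\delta\cN$ contribute $O(\sqrt\delta)$ in
mean to either side of \eqref{top}. By \eqref{UI}, we may also ignore any
vanishing proportion of the epochs.

Consider an epoch $[s,s')$ and fix $\eps\in(0,x)$. By \eqref{slow}, outside a
vanishing proportion of the epochs we have
$\mathsf k(A_{s'},\cdot)\le\mathsf k(A_s,\cdot)+\eps$, and hence
$z_{s'}(x)\le z_s(x-\eps)$. The function $F_{s'}-F_s$ is nonincreasing, so
\begin{equation}\label{sandwich}
(F_{s'}-F_s)(z_s(x-\eps))\le\Lambda_{s'}(x)-\Lambda_s(x)\le(F_{s'}-F_s)(z_s(x)).
\end{equation}

Take $w=d^2\sqrt L$. Let $F^\Pi$ and $F^\perp$ be defined like $F$, for the
compressions of $A_n$ to the ranges of $\Pi$ and $I-\Pi$. Fischer's inequality
says that $F\le F^\Pi+F^\perp$, and equality holds at time $s$. By
\eqref{update} and \eqref{compress}, the increments of $F$ dominate those of
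each compression. Writing $\partial$ for the increment over the epoch, we get
\begin{equation}\label{fischer}
\max(\partial F^\Pi,\partial F^\perp)\le\partial F\le\partial F^\Pi+\partial F^\perp.
\end{equation}
The second compression is at least $w$. Comparing resolvents step by step gives
$\partial F^\perp(z)\le2\,\partial F^\perp(w)\le2\,\partial F(w)$ for every $z$.
By \eqref{pot}, these terms add up to $O(\log L)=o(L)$ over all epochs. It
remains to evaluate
\[
\partial F^\Pi(z)=\frac1d\sum_{s\le n<s'}
\log\Big(1+\tfrac n{n+1}|X_{n+1}-M_n|^2_{H_n}\Big).
\]

For $z=z_s(x)$ we claim that $\mathsf k_s=(x-p_s)_++o_*(1)$. Clearly
$\mathsf k_s\ge(x-p_s)_+$. If $z\le d^2L^{1/4}$, then
$\mathsf k_s\le x-p_s+L^{-1/4}$. Otherwise $\mathsf k_s$ is at most $L^{-1/4}$
plus the fraction of eigenvalues in $[d^2,w]$, which is $o_*(1)$.

Lemma \ref{lem:ric} and \eqref{UI} now show that the sum over epochs of
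$\partial F^\Pi(z_s(x))/L$ equals the right side of \eqref{top}. The same holds
with $x-\eps$ in place of $x$. Letting $\eps\to0$ in \eqref{sandwich} proves
\eqref{top}.

\medskip\noindent{\bf Step 2: Abel inversion.}
Pass to a subsequence along which the errors in \eqref{top} vanish almost surely
for all rational $x$. Regard $p_n$ as a nondecreasing function of the clock
$\tau_n$. By Helly's theorem it has limit points. Let $\mathsf p$ be one, and
let $\sigma$ be a continuity point of $\mathsf p$ inside its domain. By
\eqref{top} and \eqref{ceiling},
\[
\int_0^\sigma\sqrt{(x-\mathsf p(\sigma'))_+}\,d\sigma'\le\int_0^xD(u)\,du,
\qquad0\le x\le1.
\]
Equality holds for $x\le\mathsf p(\sigma)$, because $y_n(u)\ge0$ for $u\le p_n$.

Convolve both sides with $x^{-1/2}$. Since
$\int_v^x\sqrt{(x'-v)/(x-x')}\,dx'=\frac\pi2(x-v)$, we obtain
\[
\int_0^\sigma(x-\mathsf p(\sigma'))_+\,d\sigma'\le\int_0^x\Theta(u)\,du,
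\]
again with equality for $x\le\mathsf p(\sigma)$. The left derivatives at
$x=\mathsf p(\sigma)$ give $\sigma\ge\Theta(\mathsf p(\sigma))$, which is trivial
if $\mathsf p(\sigma)=0$. If $\mathsf p(\sigma)<1$, the right derivatives give
$\sigma\le\Theta(\mathsf p(\sigma))$. Hence $\mathsf p=P$.

Substituting in \eqref{top} gives
$\int_0^xy_N=\int_0^xy(\tau_N,\cdot)+o_\P(1)$. The integrands are monotone in
$u$, and $y_N$ lies between $y_1$ and the bound \eqref{ceiling}. Therefore
\begin{equation}\label{logscale}
p_n=P(\tau_n)+o_*(1),\qquad
\sup_{N\le T\cN,\,N<\zeta}\|y_N-y(\tau_N,\cdot)\|_{L^1}=o_\P(1).
\end{equation}

\medskip\noindent{\bf Step 3: the norm of the chain.}
Put $\rho_n=R_\kappa(\tau_n)$. We show that
\begin{equation}\label{norm}
\Eo|r_n-\rho_n|\to0 .
\end{equation}
By Lemma \ref{lem:small}, uniformly for $\delta\cN\le n\le T\cN$ with $n<\zeta$,
\begin{equation}\label{trace}
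m_n=\frac1n\sum_{i\le n}r_i+o_\P(1).
\end{equation}
Lemma \ref{lem:eq}(b) with $\varphi=1_{(w_+,\infty)}$ gives
$r_n\ge\frac12P(\tau_n)-o_*(1)$. Since $\tau_n$ is bounded below at typical
times, \eqref{trace} gives $1/m_n=O_*(1)$. So $\Gamma_n-2G_n=o_*(1)$, by Lemma
\ref{lem:eq}(a).

The last part of Lemma \ref{lem:eq}(b) now applies. It gives
$r_n\ge p_n-o_*(1)$ if $\beta\le1$, and $r_n\ge R_{\kappa-\eps}(\tau_n)-o_*(1)$
if $\beta>1$. Letting $\eps\to0$, we get in both cases
\begin{equation}\label{lower}
r_n\ge\rho_n-o_*(1).
\end{equation}

For the upper bound use \eqref{resolvent} with $w=d^{2-\kappa-\eps}$, where
$0<\eps<1-\kappa$. By \eqref{logscale},
$\mathsf k(\bar A_n,w)=R_{\kappa+\eps}(\tau_n)+o_*(1)$. By Lemma \ref{lem:small}
and \eqref{frozen},
\[
\frac wd\,\Eo\Psi_n\le\frac2d\,\Eo|M_{\bar n}|^2
+\frac{2w}d\,\Eo|X_n-M_{\bar n}|^2_{\bar A_n^{-1}}\to0 .
\]
Choose a deterministic $N\in[\delta\cN/2,\delta\cN]$ with $\Eo r_N\le5$. Then
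$\Eo\Psi_N\le5d/w\to0$. Divide \eqref{resolvent} by $\bar n$, sum from $N$, and
let $\eps\to0$. This gives
\[
\sum_{N\le n\le T\cN}\frac1{\bar n}\,\Eo[G_n(r_n-\rho_n)]\le o(1).
\]
By \eqref{lower}, the negative part of $G_n(r_n-\rho_n)$ is a bounded $o_*(1)$
term. So $\Eo[G_n|r_n-\rho_n|]\to0$. Since $\Eo[(1+r_n)/G_n]=O(1)$, the
Cauchy--Schwarz inequality yields \eqref{norm}.

\medskip\noindent{\bf Step 4: removing $\zeta$, and proof of i), iii), iv).}
We have $\rho_n\le1$. So on $\{\delta\cN<\zeta\le T\cN\}$, \eqref{norm} gives
$\sum_{n<\zeta}r_n\le\zeta+2\delta'\cN+o_\P(\cN)$ for every $\delta'>0$. By
\eqref{energy}, $r_\zeta=O_\P(\cN/d)$ on this event. In view of the definition
of $\zeta$, the event has probability $o(1)$. By Lemma \ref{lem:apriori}(d),
letting $\delta\to0$ gives $\P(\zeta\le T\cN)\to0$.

The functions $t\mapsto\tau_{\lfloor t\cN\rfloor}$ are asymptotically
equicontinuous. By \eqref{norm} and \eqref{trace}, every limit point of
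$(\tau_{\lfloor t\cN\rfloor},m_{\lfloor t\cN\rfloor})$ solves \eqref{system}.
Uniqueness gives convergence, and hence iii). Statement i) follows from
\eqref{logscale}. Statement iv) follows from \eqref{norm} and Lemma
\ref{lem:eq}(a).

\medskip\noindent{\bf Step 5: proof of ii).}
Fix $v>0$ and let $z=v\cN$. We claim that for $N\le T\cN$,
\begin{equation}\label{macro}
F_N(z)-F_1(z)=\frac1\cN\sum_{n<N}\int_0^{p_n}
\frac{du}{n\lambda_n(u)/\cN+v}+o_\P(1).
\end{equation}
The increments of $F_n(z)$ are at most $2(r_{n+1}+2)/z$, and $r_n$ is uniformly
integrable by \eqref{norm}. So it suffices to evaluate them in probability. In
doing so we may replace $X_{n+1}-M_n$ by $X_n$, since the difference is
$o_*(\sqrt d)$.

Let $\beta\le1$, and use short windows. By Lemma \ref{lem:eq}(b) and
\eqref{norm}, the component of $X_n$ on the eigenvalues of $\bar A_s$ below
$w_+$ has squared norm $d(r_n-p_n)+o_*(d)=o_*(d)$. Also
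$\|A_n-\bar A_s\|=o_*(z)$. Lemma \ref{lem:eq}(b) with
$\varphi(\lambda)=1_{\{\lambda>w_+\}}z/(\lambda+z)$ now gives \eqref{macro}.

Let $\beta>1$, and use \eqref{fischer} on blocks with $w=d^2/L>w_+$. By
\eqref{logscale}, $I-\Pi$ has rank $(p_n+o_*(1))d$. We have
$H_n\le(w/z)\bar A_n^{-1}$. So \eqref{window} and Lemma \ref{lem:apriori}(b),
with $j=\lceil\cN/\sqrt w\rceil$, give
\[
\Eo|X_{n+1}-M_n|^2_{H_n}\le\frac2j+\frac{Kwj}{z\cN}=o(d/\cN).
\]
Thus $F^\Pi$ contributes $o_\P(1)$ in total.

Let $H'_n$ be the resolvent compressed to the range of $I-\Pi$. Lemma
\ref{lem:eq}(b) gives $z|X_n|^2_{H'_s}=z\tr H'_s+o_*(d)$. With \eqref{slow},
this proves \eqref{macro} once we show that $z|X_n|^2_{H'_s-H'_n}=o_*(d)$.

Let $s'$ be the left end of the short window containing $n$. Then
$z\|H'_{s'}-H'_n\|=o_*(1)$. The matrix $B=z(H'_s-H'_{s'})$ is
$\F_{s'}$-measurable, with $0\le B\le I-\Pi$, and $\tr B=o_*(d)$ by
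\eqref{slow}. By Lemma \ref{lem:mem} on short windows,
\[
|X_n|_B\le|(I-\Pi)U_nX_{s'}|+o_*(\sqrt d).
\]
Only $o_*(d)$ eigenvalues of $A_s$ lie in $(w,d^2L^{1.9}]$. By Lemma
\ref{lem:eq}(b) at the typical time $s'$, the component of $X_{s'}$ on them has
norm $o_*(\sqrt d)$. On larger eigenvalues, $U_n\le\exp(-L^{0.4}/O_*(1))$. This
completes the proof of \eqref{macro}.

Finally, let $\mathsf l(t,u)$ be a limit point of $n\lambda_n(u)/\cN$ at
$n=\lfloor t\cN\rfloor$. These functions are monotone in each variable and at
most $K/u$. Put $p(t)=P(\tau(t))$, so that $\mathsf l(t,u)=0$ for $u>p(t)$. By
\eqref{macro}, the locally Lipschitz function
$\mathsf F(t,v)=\int_0^1\log(\mathsf l(t,u)+v)\,du$ solves
\[
\partial_t\mathsf F=\partial_v\mathsf F-\frac{1-p(t)}v,\qquad\mathsf F(0,v)=\log v.
\]
Integration along the lines $t+v=\text{const}$ shows that the solution is
unique. The choice $\mathsf l(t,u)=(t-t_u)_+$ gives a solution, because
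$u<p(t)$ exactly when $t>t_u$. The Stieltjes transform $\partial_v\mathsf F$
determines the monotone function $\mathsf l(t,\cdot)$. Hence
$\mathsf l(t,u)=(t-t_u)_+$. This limit is continuous, so convergence holds at
every $(t,u)$, which is ii).\hfill$\square$

\subsection{Proof of Theorem \ref{th:phase}}

The limits depend on $\beta$ only through $\kappa$, which vanishes for
$\beta\le1$. If $D$ is constant, direct integration gives
\[
\Theta(x)=\frac{4D\sqrt x}\pi,\qquad
y(\tau,u)=-\frac{2D}\pi\arccos\sqrt{1\wedge\frac{P(\tau)}u},\qquad
R_\kappa(\tau)=1\wedge\Big(\frac{\pi\tau}{4D\chi_\beta}\Big)^2 .
\]
Let $(\tau_*,m_*)$ solve \eqref{system} with $R_\kappa$ replaced by
$1\wedge(\pi\tau/4)^2$. By scaling and uniqueness,
\[
\tau(t)=D\chi_\beta\,\tau_*\big(t/(D\chi_\beta)^2\big),\qquad
m(t)=m_*\big(t/(D\chi_\beta)^2\big).
\]
This proves i).

The function $m_*$ is the running average of a nondecreasing function that
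increases strictly near zero. So $m_*$ is strictly increasing, with values in
$(0,1)$. Hence $\tau_*(t)/\sqrt t$ is strictly decreasing, with values between
$2\ell\sqrt{\acc(1)}$ and $2\ell$. Defining $t_*$ by $\tau_*(t_*)=4/\pi$ gives
ii) and the bounds on $t_*$.

Finally, let $t'=\tau_*^{-1}(4/(\pi\chi_\beta))$. Then
$t_{\rm cov}=(4D/\pi)^2\,t'/\tau_*(t')^2$. This is strictly increasing in $t'$,
and hence in $\beta\ge1$, which proves iii).\hfill$\square$

\appendix
\section{Appendix}

\noindent{\bf Proof of Proposition \ref{pr:limit}.}
By Fubini's theorem, for $x\le1$,
\[
\int_0^\infty\sqrt{(x-P(\sigma))_+}\,d\sigma
=\int_0^x\frac{\Theta(v)\,dv}{2\sqrt{x-v}}=\int_0^xD(u)\,du .
\]
Differentiating gives $\int_0^{\Theta(u)}d\sigma/(2\sqrt{u-P(\sigma)})=D(u)$ for
almost every $u$. For these $u$, $y(\cdot,u)$ is continuous and nondecreasing,
and it is negative before $\Theta(u)$. Strict monotonicity in $u$ is clear from
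the definition, and it extends negativity to all $u>P(\tau)$. So the negative
level sets of $y(\tau,\cdot)$ are null for $\tau>0$. Since also
$y(0,\cdot)\le-2$, the claims about $R_\kappa$ follow.

Step 4 above produces a solution of \eqref{system} as a limit point, without
using uniqueness. To prove uniqueness, take $\tau$ as the independent variable
and put $v=\sqrt t$. The system becomes
\[
v'=\frac1{2\ell\sqrt{\acc(m)}},\qquad
m=\frac1{v^2}\int_0^\tau2R_\kappa\,vv'\,d\sigma .
\]
For two solutions let $E(\tau)=\sup_{(0,\tau]}|\log(v_1'/v_2')|$, which is
finite. On $(0,\tau]$ we have $|\log(m_1/m_2)|\le4E(\tau)$ and
$m_i\le R_\kappa(\tau)$. Since $\log\acc$ is a Lipschitz function of $\sqrt m$ on
$[0,1]$, it follows that $E(\tau)\le K\sqrt{R_\kappa(\tau)}\,E(\tau)$. So $E=0$
near zero. From then on $v$ and $m$ are positive, and $(v,v^2m)$ solves a
differential equation with a locally Lipschitz right side.\hfill$\square$

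\medskip\noindent{\bf Proof of Lemma \ref{lem:step}.}
The gradient of $1\wedge e^\Delta$ with respect to $\xi$ is $-g(x+\xi)$. Apply
Gaussian integration by parts to $\E[(1\wedge e^\Delta)\xi]$ and to
$\E[(1\wedge e^\Delta)\xi^TH(2x-2v+\xi)]$. This gives \eqref{lin} and
\eqref{quad}. For \eqref{var}, drop the acceptance indicator and use
$\E|\xi|_H^4\le3(\tr HC)^2$.

When $\Delta<0$, $V$ equals $2|\Delta|$ with probability $e^{-|\Delta|}$, and is
zero otherwise. This bounds the moments of $V_+$. Also
$\E V_-=2\E\Delta_+\ge2\E(x\cdot\xi)_--b\ge\sqrt a/2-b$.

Finally, write $\xi=C^{1/2}(Z_1e+Z^\perp)$. Here $e$ is a unit vector with
$x\cdot\xi=\sqrt aZ_1$, and $Z_1\sim N(0,1)$ is independent of $Z^\perp$. The
event
\[
\{0<Z_1<1/(1+\sqrt a),\ |C^{1/2}Z^\perp|^2\le2b\}
\]
has probability at least $1/(K(1+\sqrt a))$. On it, $-1-3b\le\Delta<0$. This
bounds $1/G$.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{lem:damp}.}
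We have $H=\int_0^\infty e^{-uC}hh^Te^{-uC}du\ge0$ and $HC+CH=hh^T$. Therefore
\[
|(I-\gamma C)z|_H^2=|z|_H^2-\gamma(h\cdot z)^2+\gamma^2|Cz|_H^2 .
\]
Since $c_i+c_j\ge2\sqrt{c_ic_j}$, we have $|Cz|_H^2\le\frac12|h|^2|z|_C^2$. Also
$|(I-\gamma C)z|^2\le|z|^2-\gamma|z|_C^2$. As $\gamma\le2$, multiplication by
$I-\gamma C$ decreases $|z|_H^2+|h|^2|z|^2$ by at least $\gamma(h\cdot z)^2$.
Take expectations and sum over $k$.\hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{lem:sign}.}
Let $a>0$, and let $f$ be the density of $\Delta$. Then $f(-u)=e^{ub/a}f(u)$.
Gaussian integration by parts gives $2Ga-\Gamma b=2\E[\Delta(1\wedge e^\Delta)]$.
Hence
\[
\Gamma-2G=\int_0^\infty\big(1-e^{u(b/a-1)}\big)f(u)\,du,\qquad
2Ga-\Gamma b=2\int_0^\infty u\big(1-e^{u(b/a-1)}\big)f(u)\,du .
\]
Both expressions have the sign of $a-b$. Since
$2G(a-b)=b(\Gamma-2G)+(2Ga-\Gamma b)$, we get
\[
\Xi(a,b)=2\,\big|\E[\Delta(1\wedge e^\Delta)]\big|.
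\]
This formula also holds for $a=0$, where both sides equal $be^{-b/2}$. It shows
that $\Xi$ is continuous and vanishes only on the diagonal. If $a=b>0$, then
$G=\P(\Delta>0)=\Phi(-\sqrt b/2)$.\hfill$\square$

\end{document}
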